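# How Much Does Exploration Help in Learning How to Transfer?

Claude

*Autonomous unpublished manuscript*

## Abstract

A transferable contextual bandit links a $d$-dimensional target domain to a $k$-dimensional source domain by an unknown translation matrix, which it learns from noisy correspondences. Since the agent picks its actions, it also picks which correspondences it sees. We ask how many correspondences this freedom saves. For translations of bounded rank we give the answer up to logarithmic factors, in the worst case over action sets. At a fixed accuracy, the best design chosen in advance needs $d^2+dk$ correspondences to learn the translation, and the best adaptive policy needs $d^2+d^{5/4}\sqrt k+k$. To learn only the target features that the translation uses, the two costs are $d^2+d^{3/2}\sqrt k$ and $d^2+d^{5/4}\sqrt k$. The upper bound rests on Pisier's $MM^*$ estimate, and the lower bound on a random spherical code. The same analysis yields a regret term of order $d^{5/8}k^{1/4}\sqrt T$, with a matching lower bound.

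## Introduction

A newly launched recommender has little data of its own, but it often shares users with an established one. Liu et al. (2018) model this situation by the transferable contextual bandit (TCB). Each target context, such as an article, is paired with a source context, such as an app. The source context is a noisy image of the target context under an unknown translation matrix, and rewards depend on an action through its translation.

A central idea of TCB is that the benefit runs in both directions: transfer shortens exploration, and exploration selects the actions from which the translation is learned fastest. Liu et al. support the second direction by comparing TCB with a greedy policy. That comparison leaves open whether the agent gains by reacting to its data, or whether a good list of actions fixed in advance would do as well.

For an unrestricted translation, a fixed list is optimal in the worst case. We therefore study domains that share only a few factors, so that the translation has bounded rank. An action that excites a shared factor then reveals a little about that factor's direction in the source space. This direction filters the noise in later correspondences, which helps to find a better action. How quickly this loop runs depends on the geometry of the action set.

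We make three contributions: 1) a policy that learns the shared target features from about $d^2+d^{5/4}\sqrt k$ correspondences, on every action set and with no assumption on singular values; 2) a matching lower bound for all adaptive policies, together with the rates for fixed designs; 3) upper and lower bounds on the resulting regret.

## Related Work

The closest result is due to Cai and Zhang (2018), who determine how well one singular subspace of a rectangular low-rank matrix can be estimated in Gaussian noise. Under an optimal fixed design, their threshold becomes $d^2+d^{3/2}\sqrt k$. Our rates for fixed designs are versions of this and of classical facts, and serve as the baseline. We show that adaptivity lowers the exponent $3/2$ to $5/4$, and no further in the worst case.

Du, Huang, and Sun (2023) learn a shared representation on arbitrary action sets, using a fixed design and a task-diversity assumption for that step. Jang, Zhang, and Jun (2024) optimize fixed designs for low-rank trace regression. Verma et al. (2023) use auxiliary feedback to reduce the variance of rewards.

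Adaptivity is known to help on the Euclidean ball. Lattimore and Hao (2021) show this for bandit phase retrieval. Huang et al. (2021) show it for low-rank and polynomial rewards, using the noisy power method of Hardt and Price (2014). We take the amplification idea from these works, but a general action set need not contain the next power iterate. For scalar linear feedback, Maiti, Xu, and Jamieson (2026) characterize fixed designs by a Gaussian width and construct a set on which adaptivity gives a polynomial gain.

Lower bounds for related adaptive problems track how information grows with each query (Simchowitz, El Alaoui, and Recht 2018; Rajaraman et al. 2024). We also need to show that the learner cannot convert its information into a useful action. We know of no earlier determination of the adaptive rate for our problem.

## Methods

We first state the model, then describe how the policy exploits and explores, and finally give the bounds. All proofs are in the supplementary material.

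Our $d,k,T,c,U,\theta$ correspond to $d_t,d_s,N_t,c_\eta,\mathbf U_*,\boldsymbol\theta^s_*$ in Liu et al. We write $|\cdot|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$ for a matrix $M$, and $\|\cdot\|_K$ for the gauge of a convex body $K$. The vector $g$ is standard Gaussian, and $C$ denotes absolute constants.

The agent knows a finite action set $\mathcal A\subset\mathbb R^d$, a noise level $c>0$, and a bound $r\le d$ on the rank of $U\in\mathbb R^{d\times k}$. Pulling $x_\tau\in\mathcal A$ returns one correspondence
$$z_\tau=U^\top x_\tau+c\,\eta_\tau,\qquad \eta_\tau\sim N(0,I_k),$$
and a reward $x_\tau^\top U\theta+N(0,1)$. All noises are independent. We consider two goals, to be reached from the correspondences alone.

- An **$\varepsilon$-translation** is a matrix $\hat U$ with $\max_{x\in\mathcal A}|(\hat U-U)^\top x|\le\varepsilon$.
- An **$\varepsilon$-representation** is a subspace $W\subset\mathbb R^d$ of dimension at most $r$ such that, for every $|\theta|\le1$, some $w\in W$ has $\max_{x\in\mathcal A}|\langle x,U\theta-w\rangle|\le\varepsilon$.

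A learner is *passive* if it chooses all its pulls, possibly at random, before seeing data. The *complexity* of a goal is the least number of pulls with which, for every $\mathcal A$, some learner succeeds with probability at least $2/3$ for every $U$ of rank at most $r$.

To describe the policy, rescale so that $c=1$ and restrict to the span of $\mathcal A$. By Kiefer and Wolfowitz (1960), every compact $K\subset\mathbb R^d$ carries a distribution $\pi_K$ on at most $d^2$ points with
$$\mathbb E_{x\sim\pi_K}\langle x,w\rangle^2\ge \tfrac1d\max_{x\in K}\langle x,w\rangle^2\quad\text{for all }w.\tag{1}$$
Choose coordinates in which $\pi_{\mathcal A}$ has second moment $I/d$. Then $K_0=\operatorname{conv}(\mathcal A\cup-\mathcal A)$ lies in the unit ball.

### Exploitation

By the minimax theorem, a subspace $W$ of dimension at most $r$ is an $\varepsilon$-representation exactly when
$$\max_{x\in K_0\cap W^\perp}|U^\top x|\le\varepsilon.\tag{2}$$
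Choose at most $r$ *anchors* $b_i\in\mathcal A$ whose projections on $W$ form a basis of maximal volume (Awerbuch and Kleinberg 2008). By Cramer's rule, the projection of each $x\in\mathcal A$ has coordinates $\beta_i(x)\in[-1,1]$ in this basis. Hence $x-\sum_i\beta_i(x)b_i\in(r+1)(K_0\cap W^\perp)$, and
$$\Big|U^\top x-\sum_i\beta_i(x)\,U^\top b_i\Big|\le(r+1)\varepsilon.\tag{3}$$
Measuring the anchors therefore gives the translation and the mean reward of every action.

### Exploration

Fix a budget $n$ and put $\sigma^2=d/n$. The policy uses two measurements. In both, it adds independent noise to make the stated distribution exact.

- A **sweep** pulls each $x$ exactly $\lceil n\pi_{\mathcal A}(x)\rceil$ times. Least squares gives $\hat U=U+\sigma G$, with $G$ standard Gaussian. The cost is at most $n+d^2$.
- A **query** at $v\in tK_0$, with $t\le1$, writes $v=\sum\beta_ix_i$ using at most $d+1$ actions and $\sum|\beta_i|\le t$. It pulls $x_i$ exactly $\lceil nt|\beta_i|\rceil$ times. The *answer* is $y=U^\top v+g/\sqrt n$, and the cost is at most $nt^2+d+1$.

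Put $\kappa=d^{-3/4}$. The first lemma splits any body into a part small enough to search directly and a part on which a power step works.

**Lemma 1.** *Let $K$ be a symmetric convex body in a subspace of $\mathbb R^d$, contained in the unit ball. There are a positive definite $H$ on that subspace and a finite $\mathcal N\subset K$ such that:*

1. $\mathbb E\|Hg\|_K\le1$;
2. $\log|\mathcal N|\le C\sqrt d\,\log^2(2d)$;
3. *every $x\in K$ has some $x_0\in\mathcal N$ with $\|x-x_0\|^2_{H^{-1}}\le5/\kappa$.*

Given a nonzero *probe* $y\in\mathbb R^k$ and a fresh sweep, define the *greedy* and *regularized responses* as
$$\arg\max_{x\in K}\langle x,\hat Uy\rangle\qquad\text{and}\qquad\arg\max_{x\in K}\Big\{\frac{\langle x,\hat Uy\rangle}{8\sigma|y|}-\frac12\|x\|^2_{H^{-1}}\Big\}.$$

**Lemma 2.** *Let $x^\circ\in K$ satisfy $\|x^\circ\|^2_{H^{-1}}\le2/\kappa$, and put $\Delta=|\langle U^\top x^\circ,y\rangle|$. With probability at least $3/8$, the regularized response $v$ satisfies*
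$$\langle U^\top v,y\rangle\ge\min\Big\{\frac\Delta4,\ \frac{\kappa\Delta^2}{32\sigma|y|}\Big\}.$$

For a failure probability $\delta$ and a large absolute constant $C_0$, set
$$\omega=\lceil C_0r\log(2dk/\delta)\rceil,\quad n=\frac{\omega^{10}(d^2+d^{5/4}\sqrt k)}{\varepsilon^2},\quad\lambda=\frac{\omega^3\sqrt k}{n},\quad\varepsilon_1=\frac{\varepsilon}{\omega^2}.$$
Call an answer *strong* if $|y|^2-k/n\ge\varepsilon_1^2$. For a list of answers forming the rows of $Y$, put $\hat\Gamma=YY^\top-(k/n)I$.

**Algorithm 1.** Start with $W=\{0\}$. Up to $r$ times, call Find on $K_0\cap W^\perp$. If it returns $(v,y)$, take a fresh sweep and add $\hat Uy$ to $W$; otherwise stop. Output $W$.

**Find$(K)$**, which returns nothing if $K=\{0\}$:

1. Take a sweep and query the $v\in\mathcal N$ that maximizes $|\hat U^\top v|^2-k\sigma^2|v|^2$. If its answer $y$ is strong, return $(v,y)$.
2. Start with an empty list $Y$ and repeat the following $\omega$ times.
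   - For each orthonormal eigenvector $\alpha$ of $\hat\Gamma$ with eigenvalue at least $\lambda$ (at most the top $r$), compute one greedy and $\omega$ independent regularized responses to $Y^\top\alpha$.
   - For $0\le j\le J=\lceil\log_2(\omega d)\rceil$, draw $\omega2^j$ points from $\pi_K$ and multiply them by $2^{-j/2}$.
   - Query all these responses and points. Append the answer that maximizes $\det(\hat\Gamma+\lambda I)$ for the extended list. If it is strong, return it with its query point.
3. Return nothing.

### Sample Complexity and Regret Analysis

**Lemma 3.** *Algorithm 1 makes at most $C\omega^4(n+d^2)$ pulls and outputs an $\varepsilon$-representation with probability at least $1-\delta$.*

The next lemma supplies the hard instance. Its extra observations will stand in for source and target rewards.

**Lemma 4.** *Let $d$ be large, $k\ge\sqrt d$, $\log(dkn)\le d^{1/3}$, $0<b\le d^{-1/3}$, and*
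$$nb^2\le\frac{d^{1/4}\sqrt k}{C\log(dn)}.$$
*There are $w_1,\dots,w_M\in\mathbb R^d$, with $0.9d\le|w_i|^2\le1.1d$ and $|\langle w_i,w_j\rangle|\le0.1d$ for $i\neq j$, that have the following property.*

*Let $\mathcal A=\{w_i/(2\sqrt d)\}$, $c=1$ and $U=b\,w_{i^*}\phi^\top$, where the index $i^*$ and the unit vector $\phi\in\mathbb R^k$ are uniform and independent. A learner makes $n$ adaptive pulls. It also sees $k^{1/4}\phi+N(0,I_k)$ at the start, and $k^{-1/4}b\langle x_\tau,w_{i^*}\rangle+N(0,1)$ after each pull. Then any list of at most $\exp(d^{1/3})$ indices that it outputs contains $i^*$ with probability at most $0.1$.*

**Theorem 1.** *Let $\varepsilon\le c$. In units of $c^2/\varepsilon^2$, the complexities are as follows.*

| Goal | Passive | Adaptive |
|---|---|---|
| Translation | $d^2+dk$ | $d^2+d^{5/4}\sqrt k+k$ |
| Representation | $d^2+d^{3/2}\sqrt k$ | $d^2+d^{5/4}\sqrt k$ |

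*The upper bounds hold for all parameters, up to a factor $C(r\log(3dk))^C$. The lower bounds hold up to a factor $C\log(dkc/\varepsilon)$ when $d$ is large and both $r$ and $\log(dkc/\varepsilon)$ are at most $d^{1/4}$. In the same range of $d,k,\varepsilon$, but without a rank constraint, the adaptive complexity of translation has the passive order $d^2+dk$.*

For example, when $k=d^2$, exploration lowers the cost of learning the translation from $d^3$ to $d^{9/4}$.

The exponent $5/4$ has a simple informal explanation. If the action set has squared Gaussian width $p$, direct search costs about $d\sqrt{kp}$. The power step costs about $d^{3/2}\sqrt{k/p}$, because a wider body leaves more room to follow a noisy direction. The cheaper of the two methods is most expensive at $p=\sqrt d$.

Let $R(T)$ be the expected cumulative regret against the best action in $\mathcal A$.

**Theorem 2.** *Suppose $|x|\le1$ on $\mathcal A$, $\|U\|_F\le1$ and $|\theta|\le1$. Some policy that uses no source rewards has*
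$$R(T)\le C(r\log(3dkT))^C\Big[\big(1+cd+c\,d^{5/8}k^{1/4}\big)\sqrt T+d^2\Big].$$
*Conversely, let $d$ be large, $c\le k^{-1/4}$, $T\ge d^4\sqrt k$ and $\log(dkT)\le d^{1/3}$. Give the policy source rewards $X^s\theta+N(0,I)$ for a fixed design with $(X^s)^\top X^s\preceq\sqrt k\,I$. Then every policy has a rank-one instance with*
$$R(T)\ge\frac{\big(1+cd+c\,d^{5/8}k^{1/4}\big)\sqrt T}{C\sqrt{\log T}}.$$

For comparison, ignoring the correspondences gives $\tilde O(d\sqrt T)$ (Abbasi-Yadkori, Pál, and Szepesvári 2011). The bound of Liu et al., which assumes nothing about rank, has order at least $d\sqrt{kT}$. For bounded rank, $c=k^{-1/4}$ and $k\ge d^{3/2}$, Theorem 2 gives $\tilde\Theta(d^{5/8}\sqrt T)$, although the noise in each correspondence has norm about $k^{1/4}$.

## Conclusions

For translations of bounded rank, exploration gives a polynomial saving over every fixed design, and Theorem 1 determines the worst-case size of that saving.

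The results are statistical, and we report no experiments. They assume a fixed action set and isotropic Gaussian noise of known level. The net in Algorithm 1 can have $\exp(\tilde O(\sqrt d))$ points, and the hard instance has $\exp(\Theta(\sqrt d))$ actions. We do not settle the sharp dependence on a growing rank, or whether a polynomial-time policy attains the same rates.

## Supplementary Material

### Proof of Lemma 1

The $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier (Pisier 1989, Chapters 2–3) gives an invertible $H$ with
$$\mathbb E\|Hg\|_K\le1,\qquad\mathbb E\max_{x\in K}\langle x,H^{-\top}g\rangle\le Cd\log(2d).$$
By polar decomposition we may take $H$ positive definite.

Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue below $\kappa$, and put $D=\sqrt\kappa\,H^{-1/2}\Pi$. Since $D^2\preceq\kappa^2H^{-2}$, Jensen's inequality gives
$$\mathbb E\max_{x\in K}\langle x,Dg\rangle\le C\kappa d\log(2d)=Cd^{1/4}\log(2d).$$
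Let $\mathcal N\subset K$ be a maximal $1$-separated set for the seminorm $|D\,\cdot|$. Sudakov's inequality bounds $\sqrt{\log|\mathcal N|}$ by a constant times this expectation. Finally, a nearest net point $x_0$ satisfies
$$\kappa\|x-x_0\|^2_{H^{-1}}\le|D(x-x_0)|^2+|x-x_0|^2\le5.\qquad\square$$

### Proof of Lemma 2

Within the span of $K$, write $\hat Uy/(8\sigma|y|)=s+g/8$, where $s$ is the mean. Put
$$f(q)=\max_{x\in K}\{\langle x,q\rangle-\tfrac12\|x\|^2_{H^{-1}}\},\qquad\xi=Hg/8.$$
The event $\xi\in K/2$ is symmetric and has probability at least $3/4$ by Markov's inequality. So with probability at least $3/8$, both $\xi\in K/2$ and $\langle\xi,s\rangle\ge0$.

Using $v$ as a candidate in $f(g/8)$ gives $\langle v,s\rangle\ge f(s+g/8)-f(g/8)$. Dropping the constraint gives $f(g/8)\le\frac12\|\xi\|^2_{H^{-1}}$. For $|t|\le1/2$, use $\xi+tx^\circ\in K$ as a candidate in $f(s+g/8)$. The cross terms cancel, and
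$$\langle v,s\rangle\ge\langle\xi,s\rangle+t\langle x^\circ,s\rangle-t^2/\kappa.$$
With $a=|\langle x^\circ,s\rangle|$, take $|t|=\min(1,\kappa a)/2$ with the favorable sign. The right side is then at least $(a/4)\min(1,\kappa a)$. Multiply by $8\sigma|y|$. $\square$

### Proof of Lemma 3

Each repetition in Find costs at most $C\omega^2(n+d^2)$ pulls, which gives the stated total. The parameters satisfy
$$\sigma\sqrt d\le\frac{\varepsilon}{\omega^5},\qquad\frac{\sqrt{dk}}n\le\frac{\kappa\varepsilon^2}{\omega^{10}},\qquad\lambda\le\frac{\varepsilon^2}{\omega^7d},\qquad\frac{\varepsilon_1^2}{\lambda}\le2\omega^3d^2.\tag{4}$$
For the analysis, allow an $(r+1)$st call to Find.

Let $\tilde y$ denote the projection of $y$ on the row space of $U$. We assume that all answers $y,y'$ satisfy
$$|\tilde y-U^\top v|^2\le\frac\omega n,\qquad\Big|\langle y,y'\rangle-\frac kn\mathbf 1_{y=y'}-\langle\tilde y,\tilde y'\rangle\Big|\le\frac{\omega\sqrt k}{n},\tag{5}$$
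where $v$ is the query point of $y$. We also assume $|Gy|\le\sqrt{\omega d}\,|y|$ whenever a fresh sweep is applied to a vector $y$.

By Gaussian and chi-square tail bounds, each of these events fails with probability at most $e^{-\omega/C}$. So does each further event used below. There are at most $(\omega d)^C$ events, so all hold with probability $1-\delta$ when $C_0$ is large.

**Claim.** If $\max_{x\in K}|U^\top x|>\varepsilon$, then Find$(K)$ returns a strong answer.

*Step 1: the net.* Put $\ell_0=\log|\mathcal N|+\omega\le\omega^2\sqrt d$. Simultaneously for all $x\in\mathcal N$, with $h=|U^\top x|$, the statistic in step 1 of Find differs from $h^2$ by at most
$$Ch\sigma\sqrt{\ell_0}+C\sigma^2(\sqrt{k\ell_0}+\ell_0)\le h^2/2+\varepsilon^2/100.$$
If some net point has $h\ge\varepsilon/2$, the selected point has $h\ge\varepsilon/4$, and its answer is strong. Otherwise, take half the difference between a maximizer of $|U^\top x|$ and its net point. This gives $x^\circ\in K$ with $\|x^\circ\|^2_{H^{-1}}\le2/\kappa$, whose translation $y^\circ=U^\top x^\circ$ has $|y^\circ|\ge\varepsilon/4$.

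*Step 2: a useful candidate exists.* Consider a repetition before which no appended answer was strong. Let $\tilde Y$ have the projected answers as rows, and put
$$\Gamma=\tilde Y\tilde Y^\top,\qquad\Sigma=\tilde Y^\top\tilde Y,\qquad\ell(z)=z^\top(\Sigma+\lambda I)^{-1}z.$$
By (5), $\|\hat\Gamma-\Gamma\|\le\lambda/4$, also after any one answer is appended. Each row of $\tilde Y$ has squared norm at most $2\varepsilon_1^2$. We show that some new answer $y'$ has $\ell(\tilde y')\ge3$, using
$$\ell(z)\ge\frac{\langle z,e\rangle^2}{e^\top(\Sigma+\lambda I)e}\quad\text{for every }e\ne0.\tag{6}$$

For each eigenpair $(\mu_\alpha,\alpha)$ of $\hat\Gamma$, write $y_\alpha=Y^\top\alpha$. Call $\alpha$ *large* if $\mu_\alpha\ge\lambda$. The vectors $\tilde y_\alpha/\sqrt{\mu_\alpha}$ for large $\alpha$ have Gram matrix at least $\frac34I$, so there are at most $r$ of them. Let $F$ be their span. The projection of $y^\circ$ on $F$ or on $F^\perp$ has norm at least $\varepsilon/8$.

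Suppose this holds for $F$. Then some large $\alpha$, with $\mu=\mu_\alpha$, has
$$\Delta:=|\langle y^\circ,y_\alpha\rangle|\ge\varepsilon\sqrt{\mu/(100r)}\ge\varepsilon\sqrt{\mu/\omega}.$$
Since $\mu\le3\omega\varepsilon_1^2$, we have $\Delta\ge16\mu$. Also $|y_\alpha|^2=\mu+k/n$.

- If $\mu\ge k/n$, the greedy response has $\langle U^\top v,y_\alpha\rangle\ge\Delta-2\sigma\sqrt{\omega d}\sqrt{2\mu}\ge\Delta/2$, by (4).
- If $\mu<k/n$, then $\sigma|y_\alpha|\le\sqrt2\,\kappa\varepsilon^2/\omega^{10}$. By Lemma 2, one of the $\omega$ regularized responses has $\langle U^\top v,y_\alpha\rangle\ge4\mu$.

In either case the answer satisfies $\langle\tilde y',\tilde y_\alpha\rangle\ge3\mu$. Moreover,
$$\tilde y_\alpha^\top(\Sigma+\lambda I)\tilde y_\alpha=|\Gamma\alpha|^2+\lambda\,\alpha^\top\Gamma\alpha\le3\mu^2.$$
So (6) gives $\ell(\tilde y')\ge3$.

Suppose instead that it holds for $F^\perp$, and let $e$ be the unit vector along that projection. Only eigenvectors that are not large contribute to $e^\top\Sigma e=\sum_\alpha\langle\tilde y_\alpha,e\rangle^2$, so $e^\top\Sigma e\le5\lambda/4$.

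Put $X(x)=\langle U^\top x,e\rangle^2$ and $t=2^{-J}\max_KX$. Since $\max_KX\ge\varepsilon^2/64$, (4) gives $t\ge16\lambda$. Some $j\le J$ has $\pi_K(X\ge2^jt)\ge2^{-j}$. Otherwise we would have $\mathbb E_{\pi_K}X\le(J+1)t<\max_KX/d$, contrary to (1). Hence one of the scaled points $v$ at level $j$ has $|\langle U^\top v,e\rangle|\ge4\sqrt\lambda$. Its answer has $|\langle\tilde y',e\rangle|\ge3\sqrt\lambda$, and (6) gives $\ell(\tilde y')\ge4$.

*Step 3: the determinant doubles.* For a list extended by $y'$, the last Schur complement of $\Gamma+\lambda I$ is $\lambda(1+\ell(\tilde y'))$. Schur complements are monotone, and
$$\tfrac34(\Gamma+\lambda I)\preceq\hat\Gamma+\lambda I\preceq\tfrac54(\Gamma+\lambda I).$$
The selected answer therefore has $1+\ell\ge4\cdot\frac35>2$, so $\det(I+\Sigma/\lambda)$ at least doubles. If no appended answer were strong, then after $\omega$ repetitions
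$$2^\omega\le(1+2\omega\varepsilon_1^2/\lambda)^r\le(1+4\omega^4d^2)^r.$$
This is false for large $C_0$, which proves the claim.

*The outer loop.* Suppose that $r+1$ calls return pairs $(v_i,y_i)$. By (5), $|\tilde y_i|^2\ge\varepsilon_1^2/2$ and $|y_i|\le2|\tilde y_i|+\sqrt{k/n}$. For $i<j$, the point $v_j$ is orthogonal to the vector $\hat Uy_i$ that was added to $W$. Hence, by (4),
$$|\langle\tilde y_i,\tilde y_j\rangle|\le\sqrt{\omega/n}\,|\tilde y_i|+\sigma\sqrt{\omega d}\,|y_i|\le|\tilde y_i||\tilde y_j|/\omega.$$
Since $\omega>r$, the normalized Gram matrix is strictly diagonally dominant. This gives $r+1$ independent vectors in the row space of $U$, which is impossible. So one of the first $r+1$ calls returns nothing, and the claim gives (2). $\square$

### Proof of Lemma 4

We first analyze the learner when the hidden vector is Gaussian and independent of the action set. We then replace the Gaussian by the code, in the spirit of channel resolvability (Han and Verdú 1993).

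**Three tools.** First, for $\phi$ uniform on the sphere, write $\log\mathbb Ee^{\langle\xi,\phi\rangle}=\psi(|\xi|^2)$. The Bessel product formula gives $\psi(t)=\sum_m\log(1+t/j_m^2)$, where the $j_m$ are the positive zeros of $J_{k/2-1}$. The Hessian in $\xi$ of each summand is largest at zero, so
$$\nabla^2_\xi\,\psi(|\xi|^2)\preceq I/k,\qquad0\le\psi'\le1/(2k).\tag{7}$$
This covariance bound is due to Dyson, Lieb, and Simon (1978). Bauerschmidt and Bodineau (2019) use it, as we do, to obtain log-concavity.

Second, suppose $w$ has density $e^{-V}$ with $\nabla^2V\succeq I/2$ and mean $m$. Then for $|e|\le1$ and $s\geq0$ (Ledoux 2001),
$$\Pr(\langle e,w-m\rangle\ge s)\le e^{-s^2/4}.\tag{8}$$

Third, let $\eta_s\sim N(0,I_q)$ be fresh noises and let $\alpha_s$ be predictable scalars. Outside an event of probability $2e^{-u}$, every $t$ with $\sum_{s\le t}\alpha_s^2\le\bar\tau$ satisfies
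$$\Big|\,\big|\textstyle\sum_{s\le t}\alpha_s\eta_s\big|^2-q\sum_{s\le t}\alpha_s^2\Big|\le2\bar\tau(\sqrt{qu}+u).\tag{9}$$
To see this, embed the sum in Brownian motion, and apply Doob's inequality with the chi-square exponential moment bounds of Laurent and Massart (2000).

We need a version of (9) that is uniform over directions and does not depend on $d$. For predictable $|x_s|\le1$, put
$$\tau_t(v)=\sum_{s\le t}\langle x_s,v\rangle^2,\qquad Q_t(v)=\Big|\sum_{s\le t}\langle x_s,v\rangle\eta_s\Big|^2-q\,\tau_t(v).$$
Outside probability $200e^{-p}$, for all $t\le n$ and all $v$,
$$|Q_t(v)|\le200(\sqrt{qp}+p)\big(\tau_t(v)+n|v|^2/p\big).\tag{10}$$

To prove this, call $v$ *bad* if (9) fails for $\alpha_s=\langle x_s,v\rangle$, $\bar\tau=25n$ and $u=2p$. By Fubini's theorem and Markov's inequality, outside probability $200e^{-p}$ the bad set has Gaussian measure at most $e^{-p}/100$. By homogeneity assume $\tau_t(v)/n+|v|^2/p=1$. By Cauchy–Schwarz, each of $g,g+v,g-v$ is bad with probability at most $e^{|v|^2/2}e^{-p/2}/10\le1/10$. Also $\tau_t(g)\le16n$ with probability at least $15/16$. So for some $g$, none of the three vectors is bad and all have $\tau_t\le25n$. Now use $2Q_t(v)=Q_t(g+v)+Q_t(g-v)-2Q_t(g)$.

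**Parameters and code.** Set
$$P=\sqrt d/6,\quad p=P/C_1,\quad\rho^2=C_2\sqrt{p/k},\quad B^2=C_3\log(dn),\quad M=\lceil e^{3P}\rceil.$$
We choose $C_2$ and $C_3$ large, and then $C_1$ large. The hypothesis of the lemma gives $nb^2B^2\le\sqrt{kp}$.

Draw the $w_i$ independently from $\gamma=N(0,I_d)$. With probability tending to one, they satisfy the stated bounds on norms and inner products, together with the following two properties. Fix such a draw.

(a) *If $|m|\le3\sqrt P$, fewer than $d$ actions have $|\langle x,m\rangle|>1$.*

A square Gaussian matrix has norm above $2\sqrt d+\sqrt{10dP}$ with probability at most $e^{-5dP}$. A union bound over $M^d$ subsets shows that any $d$ actions satisfy $\sum\langle x,m\rangle^2\le4P|m|^2\le d$.

(b) *The average over the code and the expectation under $\gamma$ differ by at most $e^{-P}/100$ for every function*
$$\min\{1,\exp(q_1(w)+\psi(q_2(w)_+))\}\,\mathbf 1_{|w|^2\le2d},$$
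*where $q_1,q_2$ are quadratic polynomials with coefficients in $[-e^p,e^p]$.*

By (7), rounding the coefficients to multiples of $e^{-3P}$ changes the function by at most $Cd^3e^{-3P}$. There are at most $\exp(Cd^2P)$ rounded functions. By Hoeffding's inequality, each deviates by $e^{-P}/200$ with probability at most $2\exp(-e^P/C)$.

**The Gaussian experiment.** Fix the learner's randomness. Let $\mathbb Q$ be the law under which $U=bw\phi^\top$ with $w\sim\gamma$. Put $a_0=k^{1/4}$ and $a_s=b\langle x_s,w\rangle$ for $s\ge1$. The learner sees $z_s=a_s\phi+\eta_s$ for $s\ge0$. We strengthen its scalar observation to $o_s=\rho a_s+\zeta_s$ for $s\ge1$, with $\zeta_s\sim N(0,1)$. Relative to pure noise, the likelihood of $w$ is
$$\Lambda_t(w)=\exp\Big(\psi\big(|\textstyle\sum_{s=0}^ta_sz_s|^2\big)-\frac12\sum_{s=0}^ta_s^2+\sum_{s=1}^t(\rho a_so_s-\frac12\rho^2a_s^2)\Big).$$
Let $\bar\Lambda_t=\int\Lambda_t\,d\gamma$, and let $\nu_t$ be the posterior, with mean $m_t$. Let $t^*$ be the first time at which $|\langle x_t,w\rangle|>B$. For $t<t^*$, we have $\sum_{s=0}^ta_s^2\le2\sqrt{kp}$.

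*Step 1: the posterior is regular before $t^*$.* For any coefficients $\alpha$, put $\eta(\alpha)=\sum\alpha_s\eta_s$. Then
$$\big|\textstyle\sum\alpha_sz_s\big|^2\le2|a|^2|\alpha|^2+\langle\phi,\eta(\alpha)\rangle^2+|\eta(\alpha)|^2.\tag{11}$$
Take $\alpha_s=b\langle x_s,v\rangle$ for $s\ge1$. Conditionally on $(w,\phi)$, apply (10) with $q=k$ and with $q=1$. For all $t<t^*$ and all $v$,
$$\frac1k\big|\textstyle\sum\alpha_sz_s\big|^2-|\alpha|^2\le C\sqrt{p/k}\,|\alpha|^2+\dfrac{Cnb^2}{\sqrt{kp}}|v|^2\le\rho^2|\alpha|^2+\frac12|v|^2.$$
By (7), this gives $\nabla^2\log\Lambda_t\preceq I/2$ everywhere. Hence $\nu_t$ satisfies (8).

Next take $\alpha=a$ in (11), and use (9) with $\bar\tau=2\sqrt{kp}$ and $u=p$. This gives
$$\big|\textstyle\sum a_sz_s\big|^2-k|a|^2\le Ckp,\qquad\big(\sum_{s\geq1} a_s\zeta_s\big)^2\le Cp\sqrt{kp}.$$
So $\log\Lambda_t(w)\le Cp$ at the true $w$, with $C$ independent of $C_1$. Since $\bar\Lambda_t$ is the density of the transcript, $\mathbb Q(\bar\Lambda_t<e^{-p})\le e^{-p}$. Outside these exceptional events,
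$$\Lambda_t(w)\le e^P\bar\Lambda_t.\tag{12}$$

Suppose $\nu_t$ satisfies (8) and $|m_t|>3\sqrt P$. With $e=m_t/|m_t|$, the posterior probability of (12) is at most
$$\nu_t(\langle e,w\rangle\le2\sqrt P)+e^P\gamma(\langle e,w\rangle>2\sqrt P)\le e^{-P/4}+e^{-P}.$$

Let $\mathcal G_t$ be the event, determined by the transcript, that $\nabla^2\log\Lambda_t\preceq I/2$ everywhere and $|m_t|\le3\sqrt P$. We have shown that, outside probability $Cne^{-p}$, both $\mathcal G_t$ and (12) hold for every $t\le n$ with $t<t^*$.

*Step 2: the time $t^*$ is unlikely to arrive.* Let $\mathcal H_t=\{x\in\mathcal A:|\langle x,m_t\rangle|>1\}$ on $\mathcal G_t$, and let $\mathcal H_t=\emptyset$ otherwise. Then $\mathcal H_0=\emptyset$. By (a), the set
$$\mathcal D_t=(\mathcal H_t\cup\{x_t\})\setminus\mathcal H_{t-1}$$
has at most $d$ elements. Let $\mathcal E_t$ be the event that $\mathcal G_{t-1}$ holds and some $x\in\mathcal D_t$ has $|\langle x,w\rangle|>B$.

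Condition on a past in $\mathcal G_{t-1}$. If the next observation were pure noise, $\mathcal D_t$ would be independent of $w$, and (8) would bound the probability of $\mathcal E_t$ by $2de^{-(B-1)^2/4}$. The true conditional law has a density with respect to this one. Its second moment is the posterior expectation of $\exp((1+\rho^2)a_t^2)$. This is at most $2$ for large $d$, by (8), $\rho^2\le C_2$ and $b^2P\to0$. Cauchy–Schwarz now gives
$$\mathbb Q(\mathcal E_t)\le2\sqrt d\,e^{-(B-1)^2/8}\le1/(100n).$$

Suppose $t^*\le n$ and $\mathcal G_t$ holds for all $t<t^*$. Either $x_{t^*}\in\mathcal D_{t^*}$, or $x_{t^*}\in\mathcal D_s$ at the first time $s$ at which it entered $\mathcal H_s$. In both cases some $\mathcal E_s$ occurs. Hence, with probability at least $0.98$, we have $t^*>n$ and (12) holds at time $n$.

*Step 3: passing to the code.* Call a transcript *tame* if $\bar\Lambda_n\ge e^{-p}$ and every observation has norm at most $(dkn)^2$. This has $\mathbb Q$-probability tending to one.

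The function $\log\Lambda_n$ is at most half the sum of the squared norms of the observations, and $(dkn)^C\le e^p/2$. So for a tame transcript, property (b) applies to $\min\{1,e^{-P}\Lambda_n/\bar\Lambda_n\}\mathbf 1_{|w|^2\le2d}$. The learner's list $\mathcal L$ has at most $e^P$ elements. Removing them from the truncated sum gives
$$\frac1M\sum_{i\notin\mathcal L}\frac{\Lambda_n(w_i)}{\bar\Lambda_n}\ge\nu_n\big(\Lambda_n\le e^P\bar\Lambda_n,\ |w|^2\le2d\big)-0.01-e^{-P}.$$
The $\mathbb Q$-expectation of the left side is exactly $\Pr(i^*\notin\mathcal L)$ under the code prior. By Step 2, the expectation of the right side over tame transcripts is at least $0.9$. $\square$

### Proof of Theorem 1

Rescale so that $c=1$.

**Adaptive upper bounds.** Lemma 3 gives the representation. For the translation, find an $\varepsilon/(2r+2)$-representation and estimate each $U^\top b_i$ to accuracy $\varepsilon/(2r)$. This takes $Cr^3(k+\log(2r))/\varepsilon^2$ further pulls. Since the $\beta_i$ are linear, (3) gives an $\varepsilon$-translation.

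**Passive upper bounds.** One sweep has $\|\sigma G\|\le C\sigma(\sqrt d+\sqrt k)$ with probability $0.9$, which gives the translation.

For the representation, write $\hat U=\tilde U+E$, where $E$ is the part of the noise orthogonal to the row space of $U$. Then $\tilde U$ has rank at most $r$, and $\hat U\hat U^\top=\tilde U\tilde U^\top+EE^\top$. With probability $0.9$, we have $\|\tilde U-U\|\le C\sigma\sqrt d$, and $EE^\top$ is within $\chi=C\sigma^2(\sqrt{dk}+d)$ of a multiple of $I$.

Let $W$ be spanned by the top $r$ eigenvectors of $\hat U\hat U^\top$. By Weyl's inequality, every unit $x\perp W$ has $|\tilde U^\top x|^2\le2\chi$. So (2) holds when $n=C(d^2+d^{3/2}\sqrt k)/\varepsilon^2$.

**The term $d^{5/4}\sqrt k$.** We may assume $k\ge\sqrt d$, since otherwise $d^2$ dominates. Write $\|u\|_{\mathcal A}=\max_{x\in\mathcal A}|\langle x,u\rangle|$, and take $b=20\varepsilon/\sqrt d$ in Lemma 4. In this norm the vectors $bw_i$ have length at most $11\varepsilon$ and mutual distances at least $8\varepsilon$. By volume comparison, an $r$-dimensional subspace is within $\varepsilon$ of at most $5^r$ of them. A representation thus gives a list of at most $5^r$ indices containing $i^*$, and Lemma 4 gives the bound.

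**The terms $d^2$ and $d^{3/2}\sqrt k$.** Take $\mathcal A=\{\pm d^{-1/2}\}^d$ and $U=u\phi^\top$, where $u=8\varepsilon\xi/\sqrt d$ and $\xi$ is uniform on $\{\pm1\}^d$. The ball of radius $9\varepsilon$ in $W$ has an $\varepsilon$-net of size at most $19^r$ in $\|\cdot\|_{\mathcal A}$. Two sign vectors whose approximations share a net point differ in at most $d/4$ coordinates. So a fixed $W$ succeeds for at most a fraction $19^re^{-d/8}\le e^{-d/10}$ of the sign vectors. By Fano's inequality, a successful learner has $I(\xi;\text{data})\ge d/20$.

For an adaptive learner with $n$ pulls, fix $\phi$. Flipping one sign moves the mean of each observation by $16\varepsilon/d$. Hence
$$I(\xi;\text{data})\le\sum_iI(\xi_i;\text{data}\mid\xi_{-i})\le128\,n\varepsilon^2/d,$$
which gives $n\ge d^2/(C\varepsilon^2)$.

For a passive learner, take $\phi$ uniform, condition on the design, and put $a_s=\langle x_s,u\rangle$. Let $\phi'$ be an independent copy of $\phi$. By Jensen's inequality and (7), the divergence from pure noise is at most $\log\mathbb Ee^{|a|^2\langle\phi,\phi'\rangle}\le|a|^4/(2k)$. Since $\mathbb E|a|^4\le Cn^2\varepsilon^4/d^2$, we get $n\ge d^{3/2}\sqrt k/(C\varepsilon^2)$.

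These bounds also apply to translations. Indeed, the column space of any matrix of rank at most one within $\varepsilon$ of an $\varepsilon$-translation is a $2\varepsilon$-representation.

**The terms $k$ and $dk$.** Let $\mathcal A$ be the standard basis, and give one row of $U$ the prior $N(0,100\varepsilon^2I_k)$. After $m$ pulls of that row, its posterior is Gaussian. Any estimate is then within $\varepsilon$ of it with probability at most $\Pr(\chi^2_k\le m\varepsilon^2+0.01)$, which is below $1/2$ if $m\le k/(3\varepsilon^2)$. This gives the term $k$.

A passive learner pulls some fixed row at most $10n/d$ times with probability at least $0.9$. Placing the prior on that row gives $dk$. Without a rank constraint, place independent priors on all rows. Even an adaptive learner pulls some row at most $n/d$ times, which again gives $dk$. $\square$

### Proof of Theorem 2

**Upper bound.** Put $L=\log(3dkT)$. In phase $j$, let $\varepsilon_j=2^{-j}$. Run Algorithm 1 on the surviving actions with accuracy $\varepsilon_j/(2r+2)$ and $\delta=(2T)^{-2}$. Then pull each anchor $\lceil Cr^2L/\varepsilon_j^2\rceil$ times. By (3), this estimates every surviving mean reward to within $\varepsilon_j$. Discard the actions whose estimate is more than $2\varepsilon_j$ below the largest.

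A best action always survives, and every action played in phase $j$ has gap at most $8\varepsilon_j$. With $S=1+c^2(d^2+d^{5/4}\sqrt k)$, the regret of phase $j$ is at most $C(rL)^C(S/\varepsilon_j+d^2\varepsilon_j)$. Sum this over the phases with $\varepsilon_j\ge\sqrt{S/T}$. Later phases contribute at most $8\sqrt{ST}$, and the failure events contribute $O(1)$.

**Lower bound.** We treat the three terms separately.

For the third term we may again assume $k\ge\sqrt d$. Apply Lemma 4 with $n=T$ and $b^2=d^{1/4}\sqrt k/(CT\log(dT))$. Take $U=cb\,w_{i^*}\phi^\top$ and $\theta=\phi$, which satisfy the norm constraints. Since $c\le k^{-1/4}$ and $(X^s)^\top X^s\preceq\sqrt k\,I$, both kinds of reward can be simulated from the lemma's extra observations by a linear map and added noise. Let the list consist of the pulled actions. With probability at least $0.9$, the best action is never pulled. Every other action has gap at least $0.4cb\sqrt d$, so
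$$R(T)\ge0.36\,cb\sqrt d\,T\ge\frac{c\,d^{5/8}k^{1/4}\sqrt T}{C\sqrt{\log T}}.$$

For the second term, take $U=u\phi^\top$ with $\theta=\phi$ known. Each pull is then equivalent to one observation of $\langle x,u\rangle$ with variance $c^2/(1+c^2)\ge c^2/2$. For unit noise, the hypercube bound gives regret at least $d\sqrt T/C$ on $\{\pm d^{-1/2}\}^d$, with $|u|=d/\sqrt T$ (Lattimore and Szepesvári 2020, Theorem 24.1). Rescaling gives $cd\sqrt T/C$.

For the first term, take $\mathcal A=\{\pm e_1\}$, a known $U=e_1\phi^\top$, and $\theta=\pm\phi/(2\sqrt T)$. The two laws have divergence at most $(T+\sqrt k)/(2T)\le1$, and each wrong pull costs $1/\sqrt T$. The Bretagnolle–Huber inequality gives regret at least $\sqrt T/C$. $\square$
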